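# Convolutional Diffusion Ambiguity Sets: An Exact Contamination Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen and Yang define ambiguity sets for Distributionally Robust Optimization (DRO) by a budget on the score-matching loss. We determine how much consistency such a budget can enforce on long sequences. The data are stationary on $\mathbb Z^D$: a bounded, weakly dependent signal plus Gaussian noise, with a score of exponentially decaying dependence. The sampler runs in continuous time $T$ from an exact prior. The adversary adds to the true score a convolutional residual of fixed range $R\ge3$, max-norm Lipschitz constant $L$, and population loss $\epsilon$ per site. We show that the sequence length in the KL guarantee can be replaced, asymptotically, by $V_L=(4eLRT)^D$, and that this is exact, including the constant. If $L\to\infty$ and $\epsilon V_L\to\lambda$, the ambiguity set converges to

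$$\{e^{-\lambda}P_0+(1-e^{-\lambda})\nu:\ \nu\text{ any stationary law}\}.$$

In this limit, a budget that admits one ergodic distribution shift admits every stationary process.

## 1 Introduction

DRO chooses a decision against the worst distribution in an ambiguity set. The set should contain the shifts that may occur at test time and exclude distributions unrelated to the data.

Wen and Yang [1] pursue both aims with the set of diffusion models whose score-matching loss is within a budget. Their consistency guarantee, based on [3], bounds $D_{\rm KL}(P_0\|P_\theta)$ by the excess loss plus a prior error. They apply the method to time-series forecasting, with shifts such as added Gaussian noise.

A shift that affects every time step typically costs a KL divergence proportional to the length $N$. The budget must then be $N\epsilon$, where $\epsilon$ is a budget per site. A KL bound of $N\epsilon$ says little: it allows the law $e^{-N\epsilon}P_0+(1-e^{-N\epsilon})\nu$ for every $\nu$. Any useful consistency has to come from the structure of the score network.

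Existing results do not say how much that structure gives. Lipschitz scores yield a per-site Wasserstein bound, but its constant is exponential in $LT$ [4]. Xi [5] obtains length-independent bounds for local scores by averaging the error along the learned sampler. The budget controls the error only along the noised data. Appendix A discusses further work.

We answer the question for Lipschitz convolutional adversaries, under the assumptions of Section 3.1. Our contributions are as follows. **(1)** We give a length-independent version of the KL guarantee. As $L$ grows, consistency needs only $\epsilon\ll L^{-D}$ (Theorem 1). **(2)** We construct an adversary that attains this guarantee, and we identify the whole limiting ambiguity set (Theorem 2). This is the main result. **(3)** We deduce that, as $L\to\infty$, no budget separates ergodic shifts from arbitrary processes (Corollary 3). **(4)** For bounded forecasters with a clipped squared loss, we show that the limiting robust objective is an affine function of the nominal risk.

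## 2 DRO and Ambiguity Modeling on Sequences

**Distributionally robust optimization.** A sample is a field $x=(x_i)_{i\in\mathbb Z^D}$, and $D=1$ gives a time series. Write $|i|$ for the max norm, $\Lambda_r=\{i:|i|\le r\}$, and $x^{(i)}=(x_{i+j})_j$. A function is *local* if it depends on finitely many coordinates. Weak convergence of laws means weak convergence of all finite marginals. Given a local loss $f$ and an ambiguity set $\mathcal B$, DRO solves

$$\min_{w\in\mathcal W}\ \sup_{Q\in\mathcal B}\ \mathbb E_Q[f(w,x)].$$

**Contamination sets.** Let $\mathcal S$ be the set of stationary laws. For $\lambda\in[0,\infty]$ define

$$\mathcal H_\lambda=\{e^{-\lambda}P_0+(1-e^{-\lambda})\nu:\nu\in\mathcal S\}.$$

This is Huber's contamination model [10] restricted to stationary laws. The contaminant $\nu$ need not resemble the data in any way.

## 3 Method

### 3.1 Convolutional Diffusion Ambiguity Modeling

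**Diffusion model.** Fix $D\ge1$, an integer $R\ge3$, and $T,\sigma>0$, $a\ge0$. The nominal law $P_0$ is that of $\xi+\sigma Z$, where $|\xi_i|\le1$ and $Z$ is an independent field of i.i.d. standard Gaussians. Each coordinate follows the forward equation $dX_i=-aX_i\,dt+\sqrt2\,dW_i$, with independent noises. Denote the marginals by $P_t$.

From here on, $t\in[0,T]$ is sampling time. The law $P_{T-t}$ is that of $\alpha_t\xi+\sqrt{v_t}Z$, where $\alpha_t=e^{-a(T-t)}$, $\dot v_t=2av_t-2$ and $v_T=\sigma^2$. Its score is

$$s^*_{t,i}(x)=\frac{\alpha_t\hat\xi_t(x^{(i)})-x_i}{v_t},\qquad \hat\xi_t(x)=\mathbb E[\xi_0\mid\alpha_t\xi+\sqrt{v_t}Z=x].$$

Let $\mathbb X$ be the Banach space of fields with $e^{-|j|/R}x_j\to0$, with norm $\|x\|=\sup_je^{-|j|/R}|x_j|$. We assume that, for some $\kappa,\gamma>0$:

- **(A1)** $\xi$ is stationary and ergodic, and $|{\rm Cov}(g(\xi_0),g(\xi_j))|\le\kappa(1+|j|)^{-\gamma}$ for every Borel $g$ with $|g|\le1$.
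- **(A2)** $\hat\xi$ has a Borel version $[0,T]\times\mathbb X\to[-1,1]$ with $|\hat\xi_t(x)-\hat\xi_t(y)|\le\kappa\|x-y\|$.

Both hold for i.i.d. signals. For $D=1$ and large enough $R$, they also hold for stationary finite-state Markov signals with positive transition probabilities (Appendix B).

**Ambiguity set.** Let $\mathcal U_L$ consist of the Borel maps $u:[0,T]\times\mathbb R^{\Lambda_R}\to\mathbb R$ that are $L$-Lipschitz in space for the max norm. The same map acts at every site: $u_{t,i}(x)=u_t(x^{(i)}|_{\Lambda_R})$. The loss per site is

$$J(u)=\int_0^T\mathbb E_{P_{T-t}}[u_{t,0}(x)^2]\,dt.$$

This is the per-site population version of the likelihood-weighted loss in [1], minus its value at the true score. The sampler with score $s^*+u$ is

$$dY_i=\big(aY_i+2s^*_{t,i}(Y)+2u_{t,i}(Y)\big)dt+\sqrt2\,dB_i,\qquad Y(0)\sim P_T.\tag{1}$$

Writing $P_u$ for the law of $Y(T)$, we define

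$$\mathcal B(L,\epsilon)=\{P_u:u\in\mathcal U_L,\ J(u)\le\epsilon\}.$$

The exact initial law removes the prior error. It also models fine-tuning only the final part of an exact sampler. Locality and weight sharing are not assumed in [1]. We add them because they weaken the adversary and so favor consistency.

### 3.2 A Worst-Case Adversary

The loss is measured on noised data, so the residual is almost free on configurations that noised data almost never produce. Algorithm 1 spends the budget on creating a few such configurations and then lets them spread.

> **Algorithm 1: Seed-and-grow adversary**
>
> **Input:** target $\nu\in\mathcal S$; levels $H=\log L$ and $H'=KH$, with $K$ a large constant.
>
> 1. **Seed**, for time $o(1)$. Steer a density of about $\epsilon$ of the sites from the Gaussian tail to values far above $H$.
> 2. **Grow**, for time $T-o(1)$. Apply $u(x)=L\min\{(\max_{j\in\Lambda_R}x_j-H)_+,\ H'-x_0\}$.
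> 3. **Write**, for time $o(1)$. In the occupied region, form a pattern that approximates $\nu$, offset by about $H'$.
> 4. **Lower**, for time $o(1)$. Remove the offset.

Asymptotically, each seed costs one unit of loss, and the other phases cost $o(\epsilon)$ per site. Each seed grows into a cube of side about $4eLRT$. A given site therefore escapes with probability about $e^{-\epsilon V_L}$, where

$$V_L=(4eLRT)^D.$$

Appendix C specifies the phases and proves the bounds we need.

## 4 Analysis

We first remove the sequence length from the consistency guarantee. Let $W$ be the 1-Wasserstein distance for $\|\cdot\|$.

**Theorem 1 (Length-independent consistency).** *Assume (A1) and (A2). Let $L\ge1$, $\epsilon\le1$ and $Q\in\mathcal B(L,\epsilon)$. For every integer $r\ge1$ there is a law $Q_r$ with*

$$D_{\rm KL}(P_0\|Q_r)\le(2r+1)^D\epsilon,\qquad W(Q,Q_r)\le CL^2r^{D-1}e^{2eLT-r/R}.$$

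*The constant $C$ does not depend on $L,\epsilon,Q$ or $r$.*

The proof is in Appendix D.1. For $r=\lceil2eLRT+\sqrt L\rceil$, the transport error vanishes as $L\to\infty$ and the KL bound is $(1+o(1))\epsilon V_L$. The next theorem shows that the adversary can use all of this allowance.

**Theorem 2 (Exact limit of the ambiguity set).** *Assume (A1) and (A2), with $R\ge3$ and $T$ fixed. Let $L\to\infty$ and $\epsilon_LV_L\to\lambda\in[0,\infty]$.*

*(a) Every weak limit point of laws $Q_L\in\mathcal B(L,\epsilon_L)$ lies in $\mathcal H_\lambda$. Conversely, every member of $\mathcal H_\lambda$ is the weak limit of such laws.*

*(b) For every bounded, Lipschitz, local function $f$,*

$$\sup_{Q\in\mathcal B(L,\epsilon_L)}\mathbb E_Qf\ \longrightarrow\ e^{-\lambda}\mathbb E_{P_0}f+(1-e^{-\lambda})\sup_{\nu\in\mathcal S}\mathbb E_\nu f.$$

The proof is in Appendix D.2. It shows that the factor $V_L$ obtained from Theorem 1 cannot be replaced by $cV_L$ for any $c<1$. Such a replacement would cap the contamination at $1-e^{-c\lambda}$.

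The limit set is smaller than a KL ball of radius $\lambda$ on a window would suggest. The adversary cannot reweight typical windows. It can only replace a fraction of them by arbitrary ones.

**Corollary 3 (One ergodic shift admits everything).** *Under the same model assumptions, let $\epsilon_L$ be any budgets. Suppose that some ergodic $P_1\ne P_0$ is a weak limit of laws $Q_L\in\mathcal B(L,\epsilon_L)$. Then every stationary law is such a limit.*

*Proof.* If $\epsilon_LV_L\to\lambda<\infty$ along a subsequence, Theorem 2 gives $P_1\ge e^{-\lambda}P_0$. Ergodic laws are extreme in $\mathcal S$, so $P_1=P_0$, a contradiction. Hence $\epsilon_LV_L\to\infty$, and Theorem 2 applies with $\mathcal H_\infty=\mathcal S$. ∎

The Gaussian corruption tested in [1] is an example: adding i.i.d. noise to $P_0$ gives a different ergodic law.

## 5 Example

Take $D=1$ and a compact $\mathcal W$. Let $g(w,x_{-m},\dots,x_{-1})$ be a bounded, jointly Lipschitz forecaster, and let $f(w,x)=\min\{(x_0-g)^2,\bar f\}$. A sufficiently large constant sequence has loss $\bar f$ for every $w$. Theorem 2(b) and equicontinuity in $w$ give, uniformly in $w$,

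$$\sup_{Q\in\mathcal B(L,\epsilon_L)}\mathbb E_Qf(w,x)\ \longrightarrow\ e^{-\lambda}\mathbb E_{P_0}f(w,x)+(1-e^{-\lambda})\bar f.$$

For finite $\lambda$, every limit point of robust minimizers therefore minimizes the nominal risk. For $\lambda=\infty$, the limiting objective is constant.

## 6 Conclusion

For Lipschitz convolutional adversaries, the consistency guarantee of diffusion-based DRO can be made independent of sequence length. As $L\to\infty$, the exact price is the factor $(4eLRT)^D$, and the ambiguity set becomes a contamination set.

These results concern an infinite lattice, the population loss and a continuous-time sampler. We give no convergence rate in Theorem 2. We also do not claim that gradient-based fine-tuning finds Algorithm 1, so the results do not contradict the experiments in [1].

## References

[1] J. Wen, J. Yang. Distributionally robust optimization via diffusion ambiguity modeling. arXiv:2510.22757, 2025.

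[2] J. Wen, J. Yang. Distributionally robust optimization via generative ambiguity modeling. arXiv:2602.08976, 2026.

[3] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[4] D. Kwon, Y. Fan, K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. NeurIPS, 2022.

[5] W. Xi. When do local score models extrapolate across size? A diagnostic theory and benchmark. arXiv:2606.09705, 2026.

[6] *From local scores to local laws: Limits and guarantees of temporal locality in video diffusion.* arXiv:2612.14941, 2026.

[7] Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

[8] G. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. Tong. Localized diffusion models. Preprint, 2025.

[9] Z. Zhang, J. Y.-M. Li, Z. Jin. Generative distributionally robust optimization. arXiv:2607.24983, 2026.

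[10] P. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.

[11] L. Theis, A. van den Oord, M. Bethge. A note on the evaluation of generative models. ICLR, 2016.

[12] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[13] E. Lieb, D. Robinson. The finite group velocity of quantum spin systems. Comm. Math. Phys., 1972.

[14] M. Avrami. Kinetics of phase change I. J. Chem. Phys., 1939.

[15] B. Brown, S. Resnick. Extreme values of independent stochastic processes. J. Appl. Probab., 1977.

[16] L. C. G. Rogers, J. Pitman. Markov functions. Ann. Probab., 1981.

[17] É. Brunet, B. Derrida. Shift in the velocity of a front due to a cutoff. Phys. Rev. E, 1997.

[18] K. R. Parthasarathy. On the category of ergodic measures. Illinois J. Math., 1961.

## Appendix A. Related Work

### A.1 Distributionally Robust Optimization

The follow-up [2] extends the KL guarantee of [1] to other likelihood-based generators. Zhang, Li and Jin [9] instead constrain the output law by a Sinkhorn divergence. Theis et al. [11] observed that mixing a good model with an arbitrary one changes its likelihood little. That observation alone does not produce a local score that implements the mixture, and it does not determine the volume $V_L$.

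### A.2 Local Scores and Error Propagation

Local score models are analyzed in [5, 6, 8]. Zhou [7] uses tail perturbations of small score error to make the moments of Euler samplers diverge. Our adversary changes bounded local statistics of the continuous-time sampler. The gap between error on the data and error along a model's own trajectory is familiar from imitation learning [12].

Several ingredients are classical. Theorem 1 combines the Girsanov bound of [3] with a finite-speed estimate in the spirit of [13]. The coverage fraction $1-e^{-\lambda}$ is the Kolmogorov–Johnson–Mehl–Avrami formula for nucleation and growth [14]. Seeding uses the extreme-value scaling of [15] and the mixture representation of a diffusion with tanh drift (see [16]). The growth estimate follows the principle that a small cutoff barely slows a front [17]. Periodic approximation of stationary laws goes back to [18]. To our knowledge, the matching adversary and Theorem 2 are new.

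## Appendix B. Preliminaries of the Diffusion Model

**Well-posedness.** For $u\in\mathcal U_L$,

$$e^{-|i|/R}|u_{t,i}(x)-u_{t,i}(y)|\le eL\|x-y\|.$$

Also $\|x^{(i)}\|\le e^{|i|/R}\|x\|$. By (A2), the drift in (1) is therefore Lipschitz on $\mathbb X$ with constant

$$K_L=2eL+C.\tag{2}$$

This remains true if $u$ is switched off at some sites. Comparing $u_t(0)$ with $u_{t,0}(x)$ for $x\sim P_{T-t}$ gives

$$\int_0^Tu_t(0)^2dt\le2J(u)+CL^2.\tag{3}$$

The process $(B_i)$ has continuous paths in $\mathbb X$. If $J(u)<\infty$, Picard iteration gives a unique pathwise solution of (1). The solution map commutes with shifts, so each $Y(t)$ is stationary.

**Time reversal.** Given $\xi$, the reversed forward coordinates are independent Gaussian diffusions with drifts $aY_i+2(\alpha_t\xi_i-Y_i)/v_t$. By the Markov property, projecting onto the filtration of $Y$ replaces $\xi_i$ by $\hat\xi_t(Y^{(i)})$. The innovations are independent Brownian motions by Lévy's characterization. Uniqueness then shows that $Y(t)\sim P_{T-t}$ when $u=0$.

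**Examples.** For finitely many observations, $\partial_j\hat\xi_t=(\alpha_t/v_t)\,{\rm Cov}(\xi_0,\xi_j\mid x)$. For i.i.d. signals only $j=0$ contributes. For a positive finite-state Markov chain, the posterior is an inhomogeneous chain satisfying a Doeblin condition uniformly in the observations. Hence the posterior means converge as the observation interval grows, and the covariances are at most $Cq^{|j|}$ for some $q<1$. This gives (A2) whenever $qe^{1/R}<1$. Assumption (A1) is standard in both cases.

## Appendix C. Details of Algorithm 1

**Proposition 4.** *Assume (A1), (A2) and $\epsilon_LV_L\to\lambda\in(0,\infty)$. Fix $\nu\in\mathcal S$, $m\ge2$ and $\eta'\in(0,1)$. There is a finitely supported law $\nu'$ on $\mathbb R^{\Lambda_m}$, within $\eta'$ of the marginal of $\nu$ in bounded-Lipschitz distance, with the following property. For large $L$ there are $u^L\in\mathcal U_L$ with $J(u^L)\le\epsilon_L$ such that*

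$$\liminf_L\mathbb E_{P_{u^L}}f\ge(1-\eta')(1-e^{-\lambda})\,\mathbb E_{\nu'}f$$

*for every bounded continuous $f\ge0$ on $\mathbb R^{\Lambda_m}$.*

Fix a small $\eta>0$. All auxiliary constants below are chosen before $L\to\infty$, and $o(1)$ refers to that limit. Phases 1, 3 and 4 have deterministic durations $o(1)$. Phase 2 takes the remaining time.

### C.1 Seeding

Fix a large $S$. Let $\varphi$ be the standard Gaussian density, and put

$$\mu_t=\alpha_t/\sqrt{v_t},\qquad \omega(\xi_i)=b^{-1}\varphi(b-\mu_0\xi_i).$$

For large $L$, choose $b\ge1$ by continuity so that

$$S\,\mathbb E\,\omega(\xi_0)=(1-\eta)\epsilon_L.\tag{4}$$

Then $b^2\sim2D\log L$. Introduce the coordinates and clock

$$z_i=b\,(Y_i/\sqrt{v_t}-b),\qquad ds=b^2\,dt/v_t.$$

Use the residual $u_{t,i}=(b/\sqrt{v_t})\,\phi_s(z_i)$, where

$$\phi_s(z)=\begin{cases}(1+e^{-z})^{-1},&0\le s\le S,\\ (z-\ell_s)_+,&S<s\le S+\sqrt b,\end{cases}\qquad \ell_s=\sqrt S+s-S.$$

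Its Lipschitz constant is $O(b^2)\le L$. The phase lasts a time $O(b^{-3/2})$.

**Cost.** Under the forward law and given $\xi$, the density of $z_0$ is

$$b^{-1}\varphi(b-\mu_t\xi_0+z/b)\le(1+o(1))\,\omega(\xi_0)\,e^{-z+C|z|/b}.$$

Here we used $b|\mu_t-\mu_0|=o(1)$. On bounded sets of $z$, the density equals $(1+o(1))\omega(\xi_0)e^{-z}$, uniformly in $\xi$.

We have $u^2dt=\phi_s^2ds$ and $\int(1+e^{-z})^{-2}e^{-z}dz=1$. So the interval $s\le S$ costs at most $(1+o(1))S\,\mathbb E\omega$. The remainder costs at most $C\,\mathbb E\omega\int_S^\infty e^{-\ell_s/2}ds$, with $C$ independent of $S$. By (4), for large $S$ and then large $L$,

$$\text{Phase 1 costs at most }(1-\eta/2)\epsilon_L.\tag{5}$$

**Yield.** Substituting into (1) and using $\dot v_t=2av_t-2$ gives

$$dz_i=\big(-1-z_i/b^2+\beta_i+2\phi_s(z_i)\big)ds+\sqrt2\,d\tilde B_i,\tag{6}$$

where $\beta_i=2\mu_t\hat\xi_t(Y^{(i)})/b=O(1/b)$. The $\tilde B_i$ are independent Brownian motions, independent of $Y(0)$.

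On $[0,S]$, compare $z_i$ with the solution of

$$d\zeta_i=\tanh(\zeta_i/2)\,ds+\sqrt2\,d\tilde B_i,\qquad\zeta_i(0)=z_i(0).$$

This is the Doob transform of $\sqrt2\tilde B_i$ by $\cosh(z/2)$. Started from $z$, its law at time $S$ is

$$\frac{e^z}{1+e^z}\,\mathcal N(z+S,2S)+\frac1{1+e^z}\,\mathcal N(z-S,2S).$$

Keeping only the first component, with $G$ standard Gaussian,

$$I_S:=\int_{-S}^0e^{-z}\,\mathbb P_z\big(\zeta(S)\ge2\sqrt S+1\big)dz\ \ge\int_{-S}^0\frac{\mathbb P(z+S+\sqrt{2S}\,G\ge2\sqrt S+1)}{1+e^z}\,dz.$$

Hence $\liminf_{S\to\infty}I_S/S\ge1$.

Let $\mathcal E_i$ be the event that $z_i(0)\in[-S,0]$, $\zeta_i(S)\ge2\sqrt S+1$, and $\sup_{s\le S}|\tilde B_i|\le\sqrt b$. On $\mathcal E_i$, Grönwall's inequality gives $|z_i(S)-\zeta_i(S)|=O(1/b)$. Thus $z_i(S)\ge2\sqrt S$.

Write $Y(0)=\alpha_0\xi+\sqrt{v_0}Z$. Given $\xi$, the events $\mathcal E_i$ are independent, with probabilities $(1+o(1))I_S\,\omega(\xi_i)$.

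Let $\Lambda$ be the box of radius $(1-\eta)2eLRT$. The ratio $\omega/\mathbb E\omega$ is at most $e^{Cb}=L^{o(1)}$. By (A1), its average over $\Lambda$ has variance at most $L^{-\min(\gamma,1/2)+o(1)}$. Together with (4), this gives

$$\mathbb P\Big(\bigcup_{i\in\Lambda}\mathcal E_i\Big)\longrightarrow1-\exp\big(-(1-\eta)^{D+1}\lambda I_S/S\big).\tag{7}$$

On this union, select the first such $i$ in a fixed order. The selection is independent of later Brownian increments. For $s\ge S$, the gap $g=z_i-\ell_s$ starts at or above $\sqrt S$. By (6), its drift is at least $2g_+-g/b^2-3\ge g-3$. Therefore

$$g(S+\sqrt b)-3\ge e^{\sqrt b}\,(\sqrt S-3+G'),$$

where $G'$ is a centered Gaussian of variance at most one.

Call a site a *seed* if it ends Phase 1 above $(\log L)^2$. Note that $e^{\sqrt b}/b\gg(\log L)^2$. Taking $\eta$ small and then $S$ large in (7), we obtain

$$\liminf_L\mathbb P(\Lambda\text{ contains a seed})\ge(1-\eta'/2)(1-e^{-\lambda}).\tag{8}$$

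### C.2 Control of the Noise

With probability $1-o(1)$, for all $i\in\Lambda_{L^2}$ and $t,t'\in[0,T]$,

$$|Y_i(0)|\le(\log L)^{2/3},\qquad|B_i(t)-B_i(t')|\le(\log L)^{2/3}\big(|t-t'|+1/L\big)^{1/2}.$$

This follows from the reflection principle and a union bound on a time grid of mesh $1/L$. We work on this event and with these sites from now on.

The unperturbed drift at site $i$ has size at most $C(1+|Y_i|)$. In Phase 1, $0\le u_i\le Cb^3+Cb^2|Y_i|$. Grönwall's inequality then gives $|Y_i|\le e^{C\sqrt b}=L^{o(1)}$. Every later residual will satisfy $x_iu_i\le0$ when $|x_i|\ge2H'$. Hence $|Y_i|\le L^{o(1)}$ throughout.

In Phases 1 and 2, $u_i\ge0$ whenever $x_i\le0$. Applying Grönwall's inequality on each negative excursion gives

$$Y_i\ge-C(\log L)^{2/3}\ge-H\quad\text{in Phases 1 and 2}.\tag{9}$$

After Phase 1 we write $u=LU$, with $U$ 1-Lipschitz, and use the *fast time* $\tau=2Lt$. Equation (1) becomes

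$$dY_i=U_i(Y)\,d\tau+d\Xi_i,$$

where $\Xi_i$ collects the Brownian motion and the unperturbed drift.

Let $\delta$ denote a deterministic bound of the form $L^{-1/2+o(1)}$, which may be enlarged a bounded number of times. On any fast-time interval of length $O(\log^2L)$, the oscillation of $\Xi_i$ is at most $\delta$. After subtracting the increment of $\Xi_i$, we may therefore treat each coordinate on such an interval as solving its noiseless equation with a forcing error of size $\delta$.

### C.3 Growth

By Stirling's formula, fix an integer $k\ge1$ such that $\Delta=(1+\eta)k/e$ satisfies $\Delta^k/k!\ge2$. Define

$$C_0=1,\quad C_n=2+\Delta(C_{n-1}+1),\quad A=C_k,\quad K=2Ae^\Delta,\quad H'=KH.$$

Phase 2 uses

$$U(x)=\min\Big\{\big(\max_{j\in\Lambda_R}x_j-H\big)_+,\ H'-x_0\Big\}.$$

This map is 1-Lipschitz and vanishes unless some coordinate exceeds $H=\log L$. By Gaussian tails, its cost is smaller than every power of $1/L$.

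**Lemma 5.** *Let $i,j\in\Lambda$ with $|i-j|\le kR$. If $Y_i\ge AH$ at the start of a fast-time interval of length $\Delta$ in Phase 2, then $Y_j\ge AH$ at its end.*

*Proof.* Choose a path $i=i_0,\dots,i_k=j$ in $\Lambda$ with steps of size at most $R$, allowing repetitions. Put $y_n=Y_{i_n}/H$ and start the clock at zero. We prove by induction that

$$y_n(\tau)\ge A\tau^n/n!-C_n,\qquad0\le\tau\le\Delta.\tag{10}$$

Suppose the drift $U_{i_n}/H$ is at least $g(\tau)\ge0$ whenever $y_n\le K/2$. Considering the last time at which $y_n\ge K/2$, if there is one, gives

$$y_n(\tau)\ge\min\Big\{y_n(0)+\int_0^\tau g,\ K/2\Big\}-1.$$

The final $-1$ absorbs the noise. For $n=0$, take $g=0$. For $n\ge1$, the induction hypothesis allows

$$g(\tau)=\big(A\tau^{n-1}/(n-1)!-C_{n-1}-1\big)_+\le K/2.$$

Since $y_n(0)\ge-1$ by (9), this proves (10). Finally, $y_k(\Delta)\ge2A-C_k=A$. ∎

Phase 2 has fast duration $2LT(1-o(1))$. Reserve its last $\log^2L$ units and iterate Lemma 5 over the rest. A seed reaches every site of $\Lambda$ within distance

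$$(1-o(1))\,\frac{2LT}{\Delta}\,kR=(1-o(1))\,\frac{2eLRT}{1+\eta}.$$

Since $1/(1+\eta)>1-\eta$, a seed anywhere in $\Lambda$ reaches all of any fixed box $\Lambda_{m'}$.

In the remaining time, each site of that box starts at or above $AH\ge2H$. Its drift lies between $\min\{Y_i-H,H'-Y_i\}$ and $H'-Y_i$. Both comparison equations, with forcing error $\delta$, approach $H'$ to within $O(\delta)$ in fast time $O(\log L)$. So if $\Lambda$ contains a seed, Phase 2 ends with

$$|Y_i-H'|\le\delta\qquad(i\in\Lambda_{m'}).\tag{11}$$

### C.4 Writing the Target

**A periodic target.** There are arbitrarily large $p$ and distinct reals $(y_q)_{q\in(\mathbb Z/p)^D}$ with the following property. For uniform $j$, the law of $(y_{i-j})_{i\in\Lambda_m}$ is within $\eta'/2$ of the marginal of $\nu$.

To obtain them, tile a very large cube with independent samples of $\nu$ on large subcubes. Few windows cross a boundary, and the law of large numbers applies to the others. Then perturb the values to make them distinct.

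Let $\mathsf F=\{0\}\times\{0,\dots,p-1\}^{D-1}$, and call $j+\mathsf F$ the *face* of $j$. Enumerate $\mathsf F$ by a nearest-neighbor path $q_1=0,\dots,q_n$. For $D=1$, a face is a single site. Set $M=\max_q|y_q|+2$ and define levels $c_l=M+2+2(n-l)$.

We will create sparse random markers, label their faces with these levels, and copy the pattern outward from the faces.

**Pause.** Set $u=0$ for a real time $t_p=L^{-1/2}$. Let $G_i$ be the standardized Brownian increments over this interval. Call $i$ a *marker* if $G_i>\vartheta$, where the constant $\vartheta$ is chosen below. Markers are i.i.d. with some density $\pi$, and are independent of Phase 1.

Put $H''=H'+\vartheta\sqrt{2t_p}$ and use the coordinates $\tilde x=x-H''$. By (11), the pause ends with

$$\tilde Y_i=\sqrt{2t_p}\,(G_i-\vartheta)+O(\delta)\qquad(i\in\Lambda_{m'}).$$

Outside an event of probability $o(1)$, these values all have modulus at least $L^{-1/3}$ and are positive exactly at the markers.

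**Rules.** Each rule $F$ below is 1-Lipschitz and runs for fast time $\log^2L$. With ${\rm clip}(F,c)=\max\{-c,\min\{F,c\}\}$, it is applied as

$$U={\rm clip}\big(F,\ (\min\{x_0-H,\,2H'-x_0\})_+\big).$$

This is again 1-Lipschitz. It vanishes unless $H<x_0<2H'$, so its cost is smaller than every power of $1/L$. The clipping is inactive at the sites we follow, where $\tilde Y_i$ and $F$ stay bounded.

*Marking.* Take $F=\min\{\tilde x_0,c_1-\tilde x_0\}$ for $\tilde x_0\ge0$, and $F=\max\{\tilde x_0,-1-\tilde x_0\}$ otherwise. The zeros of $F$ are simple. The zero at $0$ is unstable, and those at $-1$ and $c_1$ are stable. Since $L^{-1/3}\gg\delta$, markers in $\Lambda_{m'}$ end within $\delta$ of $c_1$. The other sites end within $\delta$ of $-1$, and we call them *blank*.

*Labeling.* For $l=2,\dots,n$ in turn, take

$$F=\min\big\{(c_l-\tilde x_0)_+,\ (1-|\tilde x_{q_{l-1}-q_l}-c_{l-1}|)_+\big\}.$$

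Sites already at a level move by at most $\delta$. Blank sites stay below $c_l+\delta$, so they trigger no neighbor. At each interior site of the box, the second argument is therefore either $0$ throughout the round or at least $1-\delta$ throughout.

Thus a blank site $i$ rises to $c_l$ exactly when $i+q_{l-1}-q_l$ is at level $c_{l-1}$. This description holds up to error $\delta$ on a box whose radius shrinks by one per round. By induction, level $c_l$ appears only at sites $j+q_l$ with $j$ a marker. A marker's face is fully labeled if it meets no other marker's face.

*Filling.* Choose a Lipschitz $g$ with $|g|\le M-2$ and

$$g(y_q)=y_{q+e_1},\qquad g(c_l)=y_{q_l+e_1}.$$

Let $\chi$ be a Lipschitz cutoff equal to one on $[-M,M]$ and zero outside $[-M-1,M+1]$. Take

$$F=c\,\chi(\tilde x_0)\big(g(\tilde x_{-e_1})-\tilde x_0\big),$$

with $c>0$ small enough that $F$ is 1-Lipschitz. Labeled sites move by at most $\delta$. Blank sites stay in $[-M,M]$ and relax at rate $c$ toward $g$ of their left neighbor.

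Consider a bounded run of blank sites directly to the right of a labeled site $j+q_l$. Split the available time equally among them and argue from left to right. Each site $i$ of the run ends within $\delta$ of $y_{i-j}$.

**Law of the window.** A *row* is a line in direction $e_1$ that meets $\Lambda_m$. Call a marker $j$ *good* if:

- $j_1<-m$ and its face meets every row;
- no other marker $j'$ with $j_1\le j'_1\le m$ has a face meeting a row;
- its face meets no other marker's face.

At most one marker is good. If $j$ is good and $m'$ is large enough relative to $|j|$, filling ends with

$$|\tilde Y_i-y_{i-j}|\le\delta\qquad(i\in\Lambda_m).\tag{12}$$

Put $n_\pm=(p\pm2m)^{D-1}$. There are $n_-$ transverse positions whose face meets every row, and $n_+$ whose face meets some row. A position of the first kind with $j_1=-m-d$, $d\ge1$, is a good marker with probability at least

$$\pi(1-\pi)^{n_+(d+2m+1)+(2p)^{D-1}}.$$

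Summed over $d$ in one residue class modulo $p$, this tends to $1/(pn_+)$ as $\pi\to0$.

Choose $p$ large, then $\vartheta$ large, then a finite upper limit for $d$, and finally $m'$. Each of the $pn_-$ admissible residues of $j$ then occurs with probability at least $(1-\eta'/2)/(pn_-)$.

Let $\nu'$ be the law of $(y_{i-j})_{i\in\Lambda_m}$ for a uniform admissible residue. Since $pn_-/p^D\to1$, for large $p$ it is within $\eta'$ of the marginal of $\nu$.

### C.5 Lowering the Pattern

The pattern must now pass through values that are typical under the forward law. We keep the cost small by acting only when a whole block of sites lies very close to a finite set.

Let $h(t)$ decrease linearly from $H''$ to $0$ over a real time $L^{-1/4}$. Put $\varrho=L^{-0.49}$ and $\mathcal Y=\{y_q\}$. Let $\psi$ be a 1-Lipschitz function with $\psi(x)=y-x$ near each $y\in\mathcal Y$. A *block* is a translate of $\{0,1,2,3\}^D$. Define

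$$d_j={\rm dist}(x_j-h,\mathcal Y),\qquad\Gamma_i=\max_{\text{blocks }\mathsf C\ni i}\Big(2\varrho-\max_{j\in\mathsf C}d_j\Big)_+,$$

$$U_i={\rm clip}\big(\psi(x_i-h),\Gamma_i\big).$$

This rule is 1-Lipschitz and has range $3\le R$.

Every site of $\Lambda_m$ belongs to a block inside $\Lambda_m$. While $d_j\le\varrho$ on $\Lambda_m$, the clipping is therefore inactive there, whatever happens outside. Each coordinate then contracts at unit rate toward its moving target.

In one unit of fast time, the target and the noise each move by at most $\delta$. Starting from (12) and summing a geometric series, the errors stay below $C\delta<\varrho$. So the clipping never becomes active, and

$$Y_i(T)=y_{i-j}+o(1)\qquad(i\in\Lambda_m).\tag{13}$$

Under the forward law, the coordinates are conditionally independent given $\xi$ and have bounded densities. Hence $\mathbb P(\Gamma_0>0)\le C\varrho^{4^D}$. Since $|u|\le2L\varrho$, the phase costs at most

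$$CL^{7/4}\varrho^{2+4^D}=CL^{0.77-0.49\cdot4^D}=o(L^{-D}).$$

**Proof of Proposition 4.** Phases 2–4 cost $o(L^{-D})=o(\epsilon_L)$. With (5), the total cost is at most $\epsilon_L$ for large $L$.

The markers are independent of the seeds. By (8) and Appendix C.4, (13) holds for each admissible residue with probability at least

$$\frac{(1-\eta'/2)^2(1-e^{-\lambda})}{pn_-}-o(1).$$

These events are disjoint. Summing over the residues proves the claim. ∎

## Appendix D. Theorem Proofs

### D.1 Proof of Theorem 1

Let $Q=P_u$. Let $Y^r$ solve (1) with $u$ switched off outside $\Lambda_r$, using the same initial value and noise as $Y$. Let $Q_r$ be the law of $Y^r(T)$.

**KL bound.** Start from the process with $u=0$. Stop when $\sum_{i\in\Lambda_r}\int u_{t,i}^2dt$ reaches $n$, and change measure by the stopped exponential

$$\exp\sum_{i\in\Lambda_r}\Big(\sqrt2\int u_{t,i}\,dB_i-\int u_{t,i}^2\,dt\Big).$$

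Call the resulting output law $Q_r^{(n)}$. By data processing and stationarity,

$$D_{\rm KL}(P_0\|Q_r^{(n)})\le|\Lambda_r|\,J(u).$$

By Girsanov's theorem and pathwise uniqueness, the new process has the same law as $Y^r$ up to the stopping time. By (3), the energy along $Y^r$ is almost surely finite. So $Q_r^{(n)}\to Q_r$ in total variation, and lower semicontinuity gives the first bound.

**Transport bound.** By (2), (3) and Grönwall's inequality, $\mathbb E\|Y(t)\|\le CLe^{K_Lt}$. Stationarity gives, at every site,

$$\mathbb E|u_{t,i}(Y(t))|\le|u_t(0)|+CL^2e^{K_Lt}.$$

A second application of Grönwall's inequality yields

$$\|Y(T)-Y^r(T)\|\le2\int_0^Te^{K_L(T-t)}\sum_{|i|>r}e^{-|i|/R}\,|u_{t,i}(Y(t))|\,dt.$$

Take expectations and use $\sum_{|i|>r}e^{-|i|/R}\le Cr^{D-1}e^{-r/R}$. ∎

### D.2 Proof of Theorem 2

**Upper bound in (b).** Write $f^*=\sup_{\nu\in\mathcal S}\mathbb E_\nu f$. If $\lambda=\infty$, the bound holds because every $P_u$ is stationary. Assume $\lambda<\infty$, and define

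$$f_k(x)=|\Lambda_k|^{-1}\sum_{i\in\Lambda_k}f(x^{(i)}).$$

Suppose $f$ depends on $\Lambda_m$. Extending $x|_{\Lambda_{k+m}}$ periodically and shifting it uniformly gives a stationary law. Under this law, $f$ has mean $f_k(x)+O(1/k)$. Hence $\sup f_k\le f^*+O(1/k)$.

Fix $\eta>0$ and let $A_k=\{f_k\le\mathbb E_{P_0}f+\eta\}$. The law $P_0$ is ergodic, being a factor of the product of an ergodic field and an i.i.d. field. So $p_k:=P_0(A_k)\to1$.

Take any $Q_L\in\mathcal B(L,\epsilon_L)$. Let $Q'_L$ be the law given by Theorem 1 with $r=\lceil(1+\eta)2eLRT\rceil$. For fixed $k$, stationarity and the transport bound give

$$\mathbb E_{Q_L}f=\mathbb E_{Q_L}f_k=\mathbb E_{Q'_L}f_k+o(1).$$

With $h_2$ the binary entropy, data processing gives

$$p_k\log\frac1{Q'_L(A_k)}-h_2(p_k)\le(1+\eta)^D\lambda+o(1).$$

Moreover,

$$\mathbb E_{Q'_L}f_k\le Q'_L(A_k)\,\mathbb E_{P_0}f+\big(1-Q'_L(A_k)\big)\sup f_k+\eta.$$

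The right side is nonincreasing in $Q'_L(A_k)$. Letting $L\to\infty$, then $k\to\infty$, then $\eta\to0$ proves the upper bound.

**Limit points.** Apply the upper bound to $-f$, where $f\ge0$. This gives

$$\liminf_L\mathbb E_{Q_L}f\ge e^{-\lambda}\mathbb E_{P_0}f.\tag{14}$$

Every weak limit point is therefore stationary and dominates $e^{-\lambda}P_0$. So it belongs to $\mathcal H_\lambda$.

**Attainment.** For $\lambda=0$, take $u=0$. Now let $0<\lambda<\infty$ and $Q=e^{-\lambda}P_0+(1-e^{-\lambda})\nu$. Take $\nu'$ and $Q_L=P_{u^L}$ from Proposition 4.

The marginal of $P_0$ on $\Lambda_m$ has a density, while $\nu'$ has finite support. So there is a Lipschitz $\chi:\mathbb R^{\Lambda_m}\to[0,1]$ that equals one on that support and has $\mathbb E_{P_0}\chi\le\eta'$.

Let $f:\mathbb R^{\Lambda_m}\to[0,1]$ be Lipschitz. Apply Proposition 4 to $f\chi$ and (14) to $f(1-\chi)$:

$$\liminf_L\mathbb E_{Q_L}f\ge(1-\eta')(1-e^{-\lambda})\mathbb E_{\nu'}f+e^{-\lambda}(\mathbb E_{P_0}f-\eta')\ge\mathbb E_Qf-C_f\eta'.$$

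The same inequality for $1-f$ gives the matching upper estimate. Now diagonalize over $m\to\infty$, $\eta'\to0$ and a countable convergence-determining family of such functions. This produces $Q_L\in\mathcal B(L,\epsilon_L)$ converging weakly to $Q$.

For $\lambda=\infty$, apply this result with the smaller budgets $\lambda'/V_L$ and diagonalize over $\lambda'\to\infty$. This proves (a). The lower bound in (b) follows from (a) by choosing $\nu$ with $\mathbb E_\nu f$ arbitrarily close to $f^*$. ∎
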